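# Quantum-Inspired PCA from a Cold Start: Near-Optimal Gap-Free Rates and Applications to Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum-inspired principal component analysis (PCA) asks for a principal component of a matrix $X$ in time independent of its dimensions, given length-squared sampling access. We determine the complexity of this problem up to logarithmic factors. With $K$ the stable rank of $X$, a vector with squared mass at most $\Delta$ below $(1-\gamma)$ times the top eigenvalue can be found in time $\widetilde O(K^2/(\gamma^2\Delta))$ without an eigengap, and $\Omega(K^2/(\gamma^2\Delta))$ queries are necessary. The bound of [CGL+22] was $\widetilde O(K^3/(\gamma^6\Delta^3))$ and required a gap. Our analysis adapts the expected-trace argument of [GKTY26] for Oja's algorithm, and shows that the small overlap of a random start costs only logarithmic factors. The method also finds interior components. As an application, we approximate the top eigenpair of a normalized kernel matrix to additive error $\epsilon$ from $\widetilde O(\epsilon^{-2})$ kernel evaluations.

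## 1 Introduction

Let $X\in\mathbb C^{n\times d}$ be a data matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Suppose we can read its entries and sample its rows and columns in proportion to their squared norms. In *quantum-inspired PCA*, we must output a short description of a principal component of $X$, from which entries can be computed and sampled. The running time may depend on the accuracy and on the stable rank $K:=\|X\|_F^2/\sigma_1^2$, but not on $n$ or $d$.

Tang [Tan21] introduced this problem to show that quantum PCA [LMR14] has no exponential advantage over classical algorithms with comparable access to the data. The size of the remaining polynomial advantage has been unknown. Bakshi and Tang [BT24] ask for the size of such gaps throughout quantum machine learning, and narrow them for regression and recommendation systems. For PCA, the best stated bound we know is still that of [CGL+22], which has sixth powers of the Frobenius norm, the inverse gap and the inverse accuracy.

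PCA has a difficulty that regression and recommendation do not. Those problems apply a matrix function to a *given* vector $b$ and tolerate an error proportional to $\|b\|$. In PCA no vector is given, and a random row may have only a $1/K$ share of its mass on the top component. Treating the matrix function as a black box therefore requires accuracy $K^{-1/2}$, which costs an extra factor of $K$. Quantum amplitude amplification pays $\sqrt K$ for the same reason. We ask:

> *What is the complexity of PCA under sampling access, and must a classical algorithm pay for the small overlap of its starting vector?*

### 1.1 Our results

We answer the first question up to logarithmic factors, and show that the cost of a cold start is at most polylogarithmic.

Our main result (Theorem 1) concerns a Hermitian matrix $H$ and a target $\lambda$ close to any one of its nonzero eigenvalues. It finds $w$ with $\|(H-\lambda I)w\|\le\rho|\lambda|\|w\|$ in time

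$$O\left(\frac{K^2\log^2(2K)}{\rho^2}\right),\qquad K=\max\left\{1,\frac{\|H\|_F^2}{\lambda^2}\right\}.$$

It needs no gap, warm start or condition number bound.

Theorem 3 removes the need to know $\lambda$ and specializes to the top component of $X$. It gives a $(\gamma,\Delta)$-cPCA and an $\alpha$-ePCA (Definition 1) in respective times

$$\widetilde O\left(\frac{K^2}{\gamma^2\Delta}\right)\qquad\text{and}\qquad\widetilde O\left(\frac{K^2}{\alpha^2}\right).$$

Theorem 2 shows that the first bound is tight in all three parameters at once, even for adaptive algorithms that must report only two entries of their answer.

Theorem 3 also estimates $\sigma_1$ to relative error $\rho$ in time $\widetilde O(K^2/\rho^2)$. The standard quantum method combines singular value estimation [KP17] with amplitude amplification and takes time $\widetilde O(K/\rho)$. Its speedup is thus at most quadratic. For sampling solutions of linear systems, by contrast, the gap in the Frobenius norm is quartic [CHKO26].

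Theorem 4 treats the top-$k$ problem of [Tan21, CGL+22], where consecutive eigenvalues of $X^*X$ differ by at least $g$ and each component is wanted to error $\epsilon$. With polylogarithmic dependence on the failure probability, it improves the running time from

$$\widetilde O\left(\frac{\|X\|_F^6\,\sigma_1^{10}}{\sigma_k^4\,g^6\epsilon^6}\right)\qquad\text{to}\qquad\widetilde O\left(\frac{k\|X\|_F^4}{g^2\epsilon^2}\right).$$

Finally, uniform sampling suffices for kernel matrices. Theorem 5 finds the top eigenpair to additive error $\epsilon$ from $\widetilde O(\epsilon^{-2})$ kernel evaluations, which is nearly optimal already for the eigenvalue.

| Work | Cost for the top component | Gap-free |
|---|---|---|
| [CGL+22], Corollary 4.8 | $K^3\gamma^{-6}\Delta^{-3}$ | – |
| Row and column sketch [FKV04], then Lanczos | $K^2\gamma^{-4.5}\Delta^{-2}$ | ✓ |
| [BT24], Theorem 1.1, from a random start | $K^3\gamma^{-5.5}\Delta^{-1}$ | ✓ |
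| **This work**, Theorem 3 | $K^2\gamma^{-2}\Delta^{-1}$ | ✓ |
| **This work**, Theorem 2 (lower bound) | $K^2\gamma^{-2}\Delta^{-1}$ | holds with a gap |

*Table 1: Cost of a $(\gamma,\Delta)$-cPCA, without logarithmic factors. The second and third rows are our estimates of what those tools give. The cited papers do not state them.*

For rectangular $X$ we sample both rows and columns, as in [CKR+25], whereas [CGL+22] needs only row access. Linear-time preprocessing provides both. We do not determine the complexity under row access alone, or whether the factor $k$ in Theorem 4 is needed.

### 1.2 Our techniques

**Expected trace.** Gu, Kumar, Tian and Yang [GKTY26] analyze Oja's algorithm [Oja82] by comparing a product of random updates with its mean. The variance of the product equals the excess of its expected trace over that of the mean. They bound this excess by an induction on Ky Fan norms, using that the noise in one step is bounded both in trace and in operator norm. The resulting error is small relative to the *final* signal, however small the initial overlap. This is the property a cold start needs.

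**A weighted potential.** Their theorem does not give a dimension-free bound here. If $h_i$ is column $i$ of $H$, drawn with probability $q_i$, the natural update is $A=h_ie_i^*/q_i$. The matrix $\mathbb E[A^*A]$ is small, but $\mathbb E[AA^*]$ grows with the dimension.

The missing bound returns if second moments are measured against $H^2$ instead of the identity. After scaling, the noise map $\Psi$ satisfies

$$\operatorname{Tr}\Psi(R)\le\operatorname{Tr}R,\qquad\Psi(H^2)\preceq H^2,$$

and $H^2$ is also the covariance of a random combination of columns. We replace the Ky Fan norms by weighted Schatten norms whose exponent moves from $\infty$ to $1$ as the algorithm runs. The noise contracts each of these norms. The growth factors of the signal multiply to exactly the expected trace of the noiseless iteration.

**Cheap steps and interior eigenvalues.** An iterate is a combination of many columns, and we estimate its entries by subsampling them. We use a nearly imaginary step size and average the iterates over one period. This cancels the previous representation exactly, so $O(K)$ subsamples per step always suffice. A second average selects a window around $\lambda$. Each noise term also passes through part of this filter, which yields the residual bound.

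**Lower bound.** The top eigenvector of our hard instance encodes weak correlations between a few heavy columns and a hidden sign vector. The hidden signs are themselves visible only through weakly biased entries. The two biases multiply in the information gained per query.

### 1.3 Related work

**Quantum-inspired algorithms.** Length-squared sampling goes back to [FKV04], and its use in dequantization to [Tan19]. Iterations that keep a sparse combination of rows and subsample the inner products appear for regression in [GST22, SM22, CKR+25]. Fresh entrywise sparsification appears for matrix polynomials in [BT24]. Our update is of this type. Lower bounds for several problems, including PCA, are derived from communication complexity in [MS24]. The work [CHKO26] proves that the fourth power of the Frobenius norm is necessary for linear systems and related tasks. To our knowledge, the joint dependence in Theorem 2 is new.

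**Tools.** Part (b) of Lemma 2 follows Beigi's interpolation proof of data processing for the sandwiched Rényi divergence [Bei13]. Random products with imaginary steps are used for Hamiltonian simulation in [Cam19]. Filtering a spectrum by time averaging is classical. Our subsampling step is Maurey's empirical method.

**Kernel matrices.** A random principal submatrix with $\widetilde O(\epsilon^{-4})$ entries estimates all normalized eigenvalues of a bounded matrix to error $\epsilon$ [BDD+24, SW25]. Kernel PCA has also been accelerated by doubly stochastic updates [XLS15] and by random features [UMMA18].

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{S_p}$ for the Schatten-$p$ norm, $w(i)$ for an entry of $w$, and $\langle v,w\rangle=v^*w$. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides polylogarithmic factors that do not involve the dimensions. Arithmetic is exact and has unit cost.

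### 2.2 Main problem

We use the gap-free objectives of [JKL+24, GKTY26], together with a residual condition that implies both.

**Definition 1.** Let $\Sigma\succeq0$ have top eigenvalue $\lambda_1$. A unit vector $w$ is a *$(\gamma,\Delta)$-cPCA* of $\Sigma$ if its squared projection onto eigenvalues below $(1-\gamma)\lambda_1$ is at most $\Delta$. It is an *$\alpha$-ePCA* if $w^*\Sigma w\ge(1-\alpha)\lambda_1$. For Hermitian $H$, a nonzero $w$ is a *$\rho$-eigenvector at $\lambda$* if $\|(H-\lambda I)w\|\le\rho|\lambda|\|w\|$.

Expanding in an eigenbasis shows that a unit $\rho$-eigenvector at $\lambda$ has squared mass at most $\rho^2/\gamma^2$ on eigenvalues at distance at least $\gamma|\lambda|$ from $\lambda$. At $\lambda=\lambda_1$ it is therefore a $(\gamma,\rho^2/\gamma^2)$-cPCA for every $\gamma$. By Cauchy–Schwarz it is also a $\rho$-ePCA.

**Model 1.** $H\ne0$ is Hermitian with columns $h_i$. A probability vector $q$ and a known $V>0$ satisfy $\|h_i\|^2\le Vq_i$ for all $i$. In unit time we can read $H_{ij}$, read $q_i$, or draw $i\sim q$.

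In particular $\|H\|^2\le\operatorname{Tr}H^2\le V$. Indices with $q_i=0$ carry zero columns and are omitted.

**Model 2 (Sample and query access).** $X\neq0$ is a matrix with known Frobenius norm. In unit time we can read an entry, or the norm of a row or column. We can also draw a row or column in proportion to its squared norm, or a position within a given row or column in proportion to its squared entry.

Model 2 gives an instance of Model 1 with

$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad V=2\|X\|_F^2,\qquad q_i=\frac{\|h_i\|^2}{V}.\tag{1}$$

The nonzero eigenvalues of $H$ are $\pm\sigma_j$. The eigenvector for $\sigma_j$ is $(u_j,v_j)/\sqrt2$, where $u_j,v_j$ are the singular vectors.

### 2.3 Representing vectors

An *atom* is a scalar multiple of a column of $H$, stored as a scalar and an index. For a *list* $\mathcal L=(a_1,\dots,a_N)$ of atoms, define

$$v(\mathcal L):=\frac1N\sum_ja_j,\qquad A(\mathcal L):=\frac1N\sum_ja_ja_j^*,\qquad\operatorname{wt}(\mathcal L):=\operatorname{Tr}A(\mathcal L).$$

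We say that $\mathcal L$ represents $v(\mathcal L)$. An entry of this vector takes time $O(N)$. The next lemma adapts the sampling routines of [Tan19].

**Lemma 1.** Under Model 2, let $w=v(\mathcal L)$ and $w'=v(\mathcal L')$, and let $K\ge1$.

(a) We can draw $i$ with probability $|w(i)|^2/\|w\|^2$ in expected time $O(N\operatorname{wt}(\mathcal L)/\|w\|^2)$.

(b) Put $\nu^2:=\|w\|^2+\operatorname{wt}(\mathcal L)/K$, and define $\nu'$ likewise. In time $O(K^2\epsilon^{-2}\log\frac2\zeta)$ we can estimate $\langle w,w'\rangle$ within $\epsilon\nu\nu'$ with probability at least $1-\zeta$.

*Proof.* For (a), Jensen's inequality gives $|w(i)|^2\le A(\mathcal L)_{ii}$. We can evaluate this upper bound in time $O(N)$. We can also sample in proportion to it, by drawing an atom by squared norm and then a position within it. Rejection sampling accepts with probability $\|w\|^2/\operatorname{wt}(\mathcal L)$.

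For (b), draw a uniform atom $a$ of $\mathcal L$, and draw $i$ with probability $|a(i)|^2/\|a\|^2$. Let $\widehat w$ be the mean of $\lceil K\rceil$ independent uniform atoms of $\mathcal L'$. The estimator $\|a\|^2\widehat w(i)/a(i)$, taken as zero if $a=0$, costs $O(K)$. Its mean is $\langle w,w'\rangle$, and its second moment is at most $\mathbb E\|a\|^2\,\mathbb E\|\widehat w\|^2\le K\nu^2\nu'^2$. A median of means finishes the proof. ∎

## 3 Oja's Algorithm on Sampled Columns

Fix a real target $\lambda\ne0$ and put $K:=\max\{1,V/\lambda^2\}$. In the algorithm and its analysis we replace $H$ by $H/\lambda$. The target is then $1$, the spectrum lies in $[-\sqrt K,\sqrt K]$, and $\|h_i\|^2\le Kq_i$.

> **Algorithm 1.** The parameters are integers $T,L,s$. Set $m:=\lceil640K\rceil$, $\omega:=e^{2\pi\mathrm i/s}$ and $\eta:=1-\omega$.
>
> 1. Draw independent $i_j\sim q$ and $g_j\sim\mathcal N(0,1)$. Let $\mathcal L_0:=(g_j\sqrt{m/q_{i_j}}\,h_{i_j})_{j\in[m]}$.
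> 2. For $\ell\in[L]$, let $\mathcal L_\ell:=\mathsf{Round}(\mathcal L_{\ell-1})$. Return $\mathcal L_L$.
>
> $\mathsf{Round}(\mathcal L)$: Apply $\mathsf{Epoch}$ $T$ times, first to $\mathcal L$ and then each time to the preceding output. Return the concatenation of the $T$ outputs.
>
> $\mathsf{Epoch}(\mathcal L)$: For $t=1,\dots,s$:
>
> 1. Let $\widehat w$ be the mean of $m$ independent atoms, each drawn as follows. With probability $\frac12$, take $2\omega^{t-1}a$ for a uniform $a$ in $\mathcal L$. Otherwise draw a uniform $r\in[s]$, and take $2s\eta\omega^{t-1-r}z_r$ if $r<t$ and zero if $r\ge t$.
> 2. Draw $i\sim q$ and store the atom $z_t:=(\widehat w(i)/q_i)\,h_i$.
>
> Return $((1-\omega^{1-r})z_r)_{r\in[s]}$.

The algorithm takes time $O(LTsm)$. To interpret an epoch, put $w_0:=v(\mathcal L)$ and $w_t:=\omega w_{t-1}+\eta z_t$. Given the past, $\widehat w$ has mean $w_{t-1}$ and $z_t$ has mean $Hw_{t-1}$. Thus

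$$w_t=M(H)w_{t-1}+\eta\xi_t,\qquad M(x):=1+\eta(x-1),\tag{2}$$

where the $\xi_t:=z_t-Hw_{t-1}$ are martingale differences. Up to the scalar $\omega$, this is Oja's update with step size $\eta/\omega$.

Since $\sum_{t=1}^s\omega^t=0$, the list returned by the epoch represents $\frac1s\sum_{t=1}^sw_t$. In expectation, an epoch therefore applies $U(H)$ and a round applies $f(H)$, where

$$U:=\frac1s\sum_{t=1}^sM^t,\qquad f:=\frac1T\sum_{j=1}^TU^j.$$

Throughout the section we assume $\delta:=1280KT/s\le1$.

We first define the potential. All vectors lie in the range of $H$, so we regard second moments as operators on that range. There $\Sigma:=H^2/K$ is positive definite, and $\operatorname{Tr}\Sigma\le1$. For $R\succeq0$ and $\theta\in[0,1]$, let

$$\Phi_\theta(R):=\big\|\Sigma^{-\frac{1-\theta}2}R\,\Sigma^{-\frac{1-\theta}2}\big\|_{S_{1/\theta}},\qquad\Psi(R):=\sum_i\frac{R_{ii}}{Kq_i}h_ih_i^*.$$

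Each $\Phi_\theta$ is homogeneous, subadditive and monotone on positive semidefinite matrices. Also $\Phi_1=\operatorname{Tr}$ and $\Phi_0(H^2)=K$.

**Lemma 2.** For every $R\succeq0$ and polynomial $p$, the following hold.

(a) $\Phi_\theta(p(H)Rp(H)^*)\le\|p(H)\|^2\,\Phi_\theta(R)$.

(b) $\Phi_\theta(\Psi(R))\le\Phi_\theta(R)$.

(c) If $\theta':=\theta+\frac1L\le1$, then $\Phi_{\theta'}(p(H)Rp(H)^*)\le\operatorname{Tr}(\Sigma|p(H)|^{2L})^{1/L}\,\Phi_\theta(R)$. In particular, $\Phi_{\theta'}\le\Phi_\theta$.

*Proof.* Part (a) holds because $p(H)$ commutes with $\Sigma$.

For (c), the matrix whose norm we take is $DYD^*$, where $D=\Sigma^{1/(2L)}p(H)$ and $\|Y\|_{S_{1/\theta}}=\Phi_\theta(R)$. Since $\theta'=\frac1{2L}+\theta+\frac1{2L}$, Hölder's inequality bounds this norm by $\|D\|_{S_{2L}}^2\Phi_\theta(R)$. Taking $p=1$ gives the last claim.

For (b), the bound $(H^2)_{ii}=\|h_i\|^2\le Kq_i$ gives

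$$\operatorname{Tr}\Psi(R)\le\operatorname{Tr}R,\qquad\Psi(H^2)\preceq\sum_ih_ih_i^*=H^2.\tag{3}$$

For complex $z$, define the linear map

$$\mathcal T_z(Y):=\Sigma^{\frac{z-1}2}\,\Psi\big(\Sigma^{\frac{1-z}2}Y\Sigma^{\frac{1-z}2}\big)\,\Sigma^{\frac{z-1}2}.$$

We must show that $\mathcal T_\theta$ does not increase the $S_{1/\theta}$ norm of positive semidefinite matrices.

The Russo–Dye theorem states that a positive linear map $\mathcal T$ satisfies $\|\mathcal T(Y)\|\le\|\mathcal T(I)\|\|Y\|$ for all $Y$ [Bha07, Section 2.3]. Apply it to $\mathcal T_0$ and to the adjoint of $\mathcal T_1=\Psi$. By (3), $\mathcal T_0$ contracts the operator norm and $\mathcal T_1$ contracts the trace norm. This settles $\theta\in\{0,1\}$. The same contractions hold for $\mathcal T_{\mathrm it}$ and $\mathcal T_{1+\mathrm it}$ with $t$ real, because $\Sigma^{\mathrm it/2}$ is unitary.

Now let $Y,W\succ0$ have unit trace. The function $F(z):=\operatorname{Tr}(W^{1-z}\mathcal T_z(Y^z))$ is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. By the preceding paragraph, $|F|\le1$ on both boundary lines. The three-lines theorem gives $|F(\theta)|\le1$. Taking the supremum over $W$ yields $\|\mathcal T_\theta(Y^\theta)\|_{S_{1/\theta}}\le1$. Finally, the matrices $Y^\theta$ are dense among positive semidefinite matrices of unit $S_{1/\theta}$ norm. ∎

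Next we bound the polynomials through which the noise passes. A *partial filter* is a polynomial

$$p=\Big(\frac1s\sum_{t\in I}M^t\Big)\Big(\frac1T\sum_{j=0}^{J}U^j\Big),$$

where $I$ consists of at most $s$ consecutive integers in $[0,s]$, and $0\le J<T$. The polynomial $f$ is the partial filter with $I=[s]$ and $J=T-1$.

**Lemma 3.** Let $x\in[-\sqrt K,\sqrt K]$. Then $|M(x)|^k\le2$ for $0\le k\le sT$, and every partial filter satisfies

$$|p(x)|\le2,\qquad|x-1|\,|p(x)|\le\frac{60}T.$$

If also $|x-1|\le\frac1{130T}$, then $|f(x)|\ge0.9$.

*Proof.* Put $y:=x-1$. Since $s\ge1280$, we have $6\le s|\eta|\le2\pi$. The identity $2\operatorname{Re}\eta=|\eta|^2$ gives

$$|M|^2=1+|\eta|^2x(x-1)\in\big[1-10/s^2,\;1+80K/s^2\big].$$

Hence $|M|^k\le1.07$ for $k\le2sT$. A partial filter is a combination of powers $M^k$ with $k\le sT$, with nonnegative coefficients of sum at most $1$. So $|p|\le2$. For $f$ the coefficients sum to $1$, and $|M^k-1|\le2k|\eta y|\le4\pi T|y|$. This proves the last claim.

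For the remaining bound we may assume $y\ne0$. Summing the geometric series gives

$$\Big|\frac1s\sum_{t\in I}M^t\Big|\le\min\Big\{2,\frac{0.36}{|y|}\Big\}.\tag{4}$$

We claim that $|1-U|\ge0.1\min\{1,|y|\}$. If $|y|\ge0.4$, then (4) gives $|U|\le0.9$, which suffices. If $|y|<0.4$, the argument $\phi$ of $M$ satisfies

$$\tan|\phi|=\frac{|y|\sin(2\pi/s)}{1+y(1-\cos(2\pi/s))},$$

so $6|y|\le s|\phi|\le7|y|\le2.8$. For $t\in[s]$, the numbers $\sin(t\phi)$ then share a sign and have modulus at least $0.1t|\phi|$. Also $|M|^t\ge0.9$. Thus $|\operatorname{Im}U|\ge0.09\,s|\phi|/2\ge0.1|y|$, which proves the claim.

The second factor of $p$ therefore has modulus at most $\frac3{T|1-U|}\le\frac{30}{T\min\{1,|y|\}}$. By (4), $|y|$ times the modulus of the first factor is at most $2\min\{1,|y|\}$. Multiplying gives the result. ∎

We can now bound the noise of one round in each of the potentials.

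**Lemma 4.** Let $\mathcal L$ be a random list, and let $w=v(\mathcal L)$. Suppose that $\Phi_\theta(\mathbb Eww^*)\le S$ and $\Phi_\theta(\mathbb EA(\mathcal L))\le mS$. Let $\mathcal L':=\mathsf{Round}(\mathcal L)$ and $e:=v(\mathcal L')-f(H)w$. Then $\mathbb E[e\mid\mathcal L]=0$, and $E:=\mathbb Eee^*$ satisfies

$$\Phi_\theta(E)\le\delta S,\qquad\Phi_\theta\big((H-I)E(H-I)\big)\le\frac{900\,\delta S}{T^2}.$$

Moreover, $\Phi_\theta(\mathbb EA(\mathcal L'))\le mS/8$.

*Proof.* Number the $sT$ steps of the round consecutively, and put $Z_j:=\mathbb Ez_jz_j^*$. Note that $\mathbb E\xi_j\xi_j^*\preceq Z_j$. We show by induction on $j$ that

$$\Phi_\theta(Z_j)\le8KS.\tag{5}$$

Assume (5) for all earlier steps. The output atoms of a completed epoch are its $z_r$ multiplied by scalars of modulus at most $2$. Its output $\mathcal M$ therefore satisfies

$$\Phi_\theta(\mathbb EA(\mathcal M))\le32KS\le mS/8.\tag{6}$$

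Let $u$ be the iterate just before step $j$. Unrolling (2) gives

$$u=P(H)w+\eta\sum_{j'<j}P_{j'}(H)\xi_{j'}.$$

The polynomials here are deterministic. Each is a nonnegative combination of powers $M^k$, $k\le sT$, with total coefficient at most $1$. By Lemma 3, each has modulus at most $2$ on the spectrum. The cross terms in $\mathbb Euu^*$ vanish, so Lemma 2(a) gives

$$\Phi_\theta(\mathbb Euu^*)\le4S+sT\cdot4|\eta|^2\cdot8KS\le(4+\delta)S\le5S.$$

Let $\mathcal M$ be the input of the current epoch. By the hypothesis or by (6), $\Phi_\theta(\mathbb EA(\mathcal M))\le mS$. One atom drawn for $\widehat w$ has second moment

$$2\,\mathbb EA(\mathcal M)+2s|\eta|^2\sum_rZ_r,$$

where $r$ ranges over the earlier steps of this epoch. Its potential is at most $2mS+640KS\le3mS$. Given the past, $\widehat w$ is the mean of $m$ independent such atoms, each with mean $u$. Hence $\Phi_\theta(\mathbb E\widehat w\widehat w^*)\le5S+3S=8S$. Since $Z_j=K\Psi(\mathbb E\widehat w\widehat w^*)$, Lemma 2(b) proves (5).

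The bound on $A(\mathcal L')$ follows by averaging (6). Unrolling (2) to the end of the round gives $e=\eta\sum_jp_j(H)\xi_j$. For step $r$ of epoch $b$, the polynomial $p_j$ is the partial filter with $I=\{0,\dots,s-r\}$ and $J=T-b$. Since $sT|\eta|^2\cdot8KS\le\delta S/4$, the two bounds on $E$ follow from Lemmas 2(a) and 3. ∎

The next lemma plays the role of the expected-trace bound in [GKTY26].

**Lemma 5.** Define

$$Z:=\operatorname{Tr}\big(H^2|f(H)|^{2L}\big),\qquad\beta:=\max\Big\{(Z/K)^{1/L},\frac18\Big\},\qquad S_\ell:=K(\beta+\delta)^\ell.$$

The output $w=v(\mathcal L_L)$ of Algorithm 1 satisfies

$$\mathbb E\|w\|^2\le S_L,\qquad\mathbb E\operatorname{wt}(\mathcal L_L)\le mS_L,\qquad\mathbb E\|(H-I)w\|^2\le\frac{4500\,S_{L-1}}{T^2}.$$

*Proof.* Put $R_\ell:=\mathbb Ev(\mathcal L_\ell)v(\mathcal L_\ell)^*$. We claim that

$$\Phi_{\ell/L}(R_\ell)\le S_\ell,\qquad\Phi_{\ell/L}(\mathbb EA(\mathcal L_\ell))\le mS_\ell.$$

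This holds at $\ell=0$, since $R_0=H^2$ and $\mathbb EA(\mathcal L_0)=mH^2$. Suppose it holds at $\ell<L$, and apply Lemma 4 with $\theta=\ell/L$. We have $R_{\ell+1}=f(H)R_\ell f(H)^*+E$. Lemma 2(c) then gives

$$\Phi_{(\ell+1)/L}(R_{\ell+1})\le\beta S_\ell+\delta S_\ell=S_{\ell+1}.$$

It also gives $\Phi_{(\ell+1)/L}(\mathbb EA(\mathcal L_{\ell+1}))\le mS_\ell/8\le mS_{\ell+1}$. This proves the claim, and $\ell=L$ yields the first two bounds.

For the third, conjugate the last recursion by $H-I$ and use $\operatorname{Tr}\le\Phi_{(L-1)/L}$. By Lemmas 3 and 4, the two terms contribute at most $3600S_{L-1}/T^2$ and $900\delta S_{L-1}/T^2$. ∎

We state the main theorem in the original scaling.

**Theorem 1.** There is a universal $c_0\in(0,1)$ with the following property. Under Model 1, let $\lambda\ne0$, $\rho\in(0,1)$ and $K=\max\{1,V/\lambda^2\}$. Run Algorithm 1 with

$$T=\lceil C/\rho\rceil,\qquad L=\lceil C\log(2K)\rceil,\qquad s=\lceil CKTL\rceil$$

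for a large enough constant $C$. It takes time $O(K^2\rho^{-2}\log^2(2K))$ and returns a list $\mathcal L$ of length $O(K\rho^{-2}\log(2K))$.

If $H$ has an eigenvalue within $c_0\rho|\lambda|$ of $\lambda$, then with probability at least $0.9$, the vector $w=v(\mathcal L)$ is a $\rho$-eigenvector at $\lambda$ and $\operatorname{wt}(\mathcal L)=O(K\|w\|^2)$.

*Proof.* The time and length follow from the parameters. Rescale as before, and take $c_0:=1/(260C)$. The promised eigenvalue $x$ has $|x-1|\le\frac1{130T}$, so $|f(x)|\ge0.9$ and $Z\ge\frac12\,0.81^L$. By the choice of $L$, we get $\beta=(Z/K)^{1/L}\ge\frac12$. Consequently

$$S_L\le Ze^{2\delta L},\qquad S_{L-1}\le2S_L,\qquad\delta L\le1280/C.$$

Let $\bar w:=f(H)^Lv(\mathcal L_0)$ be the noiseless output. Then $\mathbb E[w\mid\mathcal L_0]=\bar w$ and $\mathbb E\|\bar w\|^2=Z$. Lemma 5 gives

$$\mathbb E\|w-\bar w\|^2=\mathbb E\|w\|^2-Z\le(e^{2\delta L}-1)Z.\tag{7}$$

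We next bound $\|\bar w\|$ from below. Write $\bar w=Bg$, where $B$ has columns $f(H)^Lh_{i_j}/\sqrt{mq_{i_j}}$. An eigenvalue that maximizes $|f|$ has $|f|\ge0.9$, so by Lemma 3 it lies within $67/T\le\frac12$ of $1$. Hence $\|f(H)\|^{2L}\le4Z$. It follows that $\|B\|_F^2$ is the mean of $m$ independent variables in $[0,4KZ]$, each with mean $Z$. Its variance is at most $Z^2/160$, so $\|B\|_F^2\ge Z/2$ except with probability $\frac1{40}$.

For fixed $B\ne0$ and $t>0$, diagonalizing the quadratic form gives

$$\mathbb E\exp\big(-t\|Bg\|^2/\|B\|_F^2\big)\le(1+2t)^{-1/2}.$$

Markov's inequality with $t=1/(2a)$ yields $\Pr[\|Bg\|^2\le a\|B\|_F^2]\le\sqrt{ea}$. Taking $a=10^{-4}$, we obtain $\|\bar w\|^2\ge Z/20000$ with probability at least $0.95$.

For large $C$, (7) gives $\|w-\bar w\|^2\le Z/80000$ with probability at least $0.99$. On both events,

$$\|w\|^2\ge\frac Z{80000}\ge\frac{K2^{-L}}{80000}.\tag{8}$$

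By Lemma 5 and Markov's inequality, with probability at least $0.98$ we also have $\|(H-I)w\|^2=O(Z/T^2)$ and $\operatorname{wt}(\mathcal L)=O(KZ)$. The implied constants do not depend on $C$. Dividing by (8) and taking $C$ large proves the theorem. ∎

## 4 PCA Lower Bound

A *PCA data structure* queries $X$ and then fixes a nonzero vector $y$, possibly implicitly. It must then return requested entries of $y$, and may make further queries to do so. A list is one example.

**Theorem 2.** Let $K\ge16$, $\gamma\in(0,\frac14]$ and $\Delta\in(0,10^{-6}]$. Consider a PCA data structure under Model 2. Suppose that whenever $\|X\|_F^2\le K\|X\|^2$, the vector $y/\|y\|$ is a $(\gamma,\Delta)$-cPCA of $X^*X$ with probability at least $\frac23$. If building it and returning two entries takes at most $Q$ queries, then

$$Q=\Omega\Big(\frac{K^2}{\gamma^2\Delta}\Big).$$

*Proof.* Set

$$k:=\lfloor K/4\rfloor,\quad\theta:=k^{-1/2},\quad t:=100\gamma\sqrt\Delta,\quad a:=\sqrt{1-2\gamma+t^2/k},\quad\tau:=\frac t{a\sqrt k}.$$

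Then $\frac12\le a^2\le1$ and $\tau\le\theta\le\frac12$.

Draw $u\in\{\pm1\}^n$ and $\chi\in\{\pm1\}^k$ uniformly. Given these, let $Y\in\{\pm1\}^{n\times n}$ and $W\in\{\pm1\}^{n\times k}$ have independent entries, with $\mathbb EY_{ij}=\theta u_i$ and $\mathbb EW_{i\ell}=\tau u_i\chi_\ell$. The input is

$$X:=\Big[\ \tfrac{\sqrt k}nY\ \Big|\ \tfrac a{\sqrt n}W\ \Big].$$

The magnitudes of its entries are fixed, so norm and sampling queries can be simulated without looking at $X$. Also $\|X\|_F^2\le2k\le K/2$.

**The top eigenvector reveals $\chi$.** Put $b:=\mathbf 1_n/\sqrt n$, and let $n\to\infty$ with the other parameters fixed. An $n\times n$ matrix with independent, centered, bounded entries has norm $O(\sqrt n)$ with probability tending to $1$. So the first block of $X$ is within $o(1)$ of $ub^\top/\sqrt n$. By the law of large numbers,

$$W^\top u/n\to\tau\chi,\qquad W^\top W/n\to(1-\tau^2)I+\tau^2\chi\chi^\top.$$

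Hence $\|X^\top X-G\|\to0$ in probability, where

$$G:=zz^\top+(1-2\gamma)\Pi,\qquad z:=(b,\;t\chi/\sqrt k),$$

and $\Pi$ projects onto the last $k$ coordinates.

On the span of $(b,0)$ and $(0,\chi/\sqrt k)$, the matrix $G$ acts as

$$\begin{pmatrix}1&t\\t&1-2\gamma+t^2\end{pmatrix}.$$

This block has determinant $1-2\gamma$ and top eigenvalue at least $1$. Thus every other eigenvalue of $G$ is at most $1-2\gamma$. The top eigenvector is

$$v=(b\cos\phi,\;\chi\sin\phi/\sqrt k),\qquad\tan2\phi=\frac{2t}{2\gamma-t^2}\in[100\sqrt\Delta,\,0.11].$$

In particular, $\sin\phi$ and $\cos\phi$ are both at least $40\sqrt\Delta$.

Fix $n$ so large that the following hold with probability $0.99$:

- $\|X\|^2\ge\frac12$, so the stable rank is at most $K$.
- The second eigenvalue of $X^\top X$ is below $1-\gamma$ times the first.
- A unit top eigenvector is within $\sqrt\Delta/2$ of $v$.

On this event, a successful output $y$ can be multiplied by a complex scalar so that $\|y-v\|\le2\sqrt\Delta$. In each of the two blocks of coordinates, the inequality $|y(j)-v(j)|\le|v(j)|/2$ then fails for a fraction at most $16\Delta/(1600\Delta)=0.01$.

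Request a uniform coordinate $j\in[n]$ and a uniform coordinate $n+\ell$. If the inequality holds at both, then $\operatorname{Re}(y(n+\ell)\overline{y(j)})$ has sign $\chi_\ell$, and rescaling $y$ does not change this sign. We thus guess $\chi_\ell$ with probability at least $0.99\cdot\frac23\cdot0.98>0.64$. By averaging, this holds for some fixed $\ell$.

**Each query reveals little.** Fix the algorithm's coins and all signs of $\chi$ other than $\chi_\ell$. We compare the transcripts under $\chi_\ell=\pm1$. Reveal column $\ell$ of $W$ for free. It is uniform under both hypotheses, and given it the $u_i$ are independent with means $\pm\tau W_{i\ell}$.

Given $u$, any other sign in row $i$ has mean $\kappa u_i$ for a known $\kappa$ with $|\kappa|\le\theta$. The likelihood of a transcript factors over the rows. So the posterior mean of $u_i$ is

$$\tanh(\Lambda_i\pm W_{i\ell}\operatorname{artanh}\tau).$$

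Here $\Lambda_i$ is the sum of the other signs read in row $i$, each multiplied by its $\operatorname{artanh}\kappa$. It is the same function of the transcript under both hypotheses.

The conditional means $\mu_\pm$ of the next new sign therefore lie in $[-\frac12,\frac12]$ and differ by at most $2\theta\operatorname{artanh}\tau\le3\theta\tau$. The KL divergence between the two laws is at most their chi-squared divergence,

$$\frac{(\mu_+-\mu_-)^2}{1-\mu_-^2}\le12\theta^2\tau^2.$$

By the chain rule, the transcripts have KL divergence at most $12Q\theta^2\tau^2=O(Q\gamma^2\Delta/K^2)$. By Pinsker's inequality, success probability $0.64$ forces this to be $\Omega(1)$. ∎

Taking $\gamma=\frac14$ and $\Delta=16\rho^2$ shows that the rate $K^2/\rho^2$ for $\rho$-eigenvectors is also tight, for all sufficiently small $\rho$.

## 5 Locating Eigenvalues

Theorem 1 needs an accurate target. We find one by testing whether the output of Algorithm 1 has decayed.

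**Lemma 6.** Under Model 1, let $0<r\le\lambda/3$, $\rho:=r/\lambda$ and $K:=\max\{1,V/\lambda^2\}$. There is a procedure $\mathsf{Test}(\lambda,r)$ that runs in time $O(K^2\rho^{-2}\log^2(2K)\log\frac2\zeta)$. With probability at least $1-\zeta$, it accepts if $H$ has an eigenvalue within $c_0r$ of $\lambda$, and rejects if $H$ has none within $r$.

*Proof.* Run Theorem 1 to obtain $w$, and work with the rescaled matrix. Draw $J:=\lceil10K\rceil$ indices from $q$. Accept if one of them satisfies $|w(i)|^2\ge K3^{-L}q_i$.

Suppose no eigenvalue is within $r$. Lemma 3 gives $\|f(H)\|\le60/(T\rho)\le\frac14$, so $\beta=\frac18$. Lemma 5 then gives $\mathbb E\|w\|^2\le K4^{-L}$. By Markov's inequality, we accept with probability at most $J(3/4)^L\le0.2$.

Suppose instead that an eigenvalue is within $c_0r$. With probability at least $0.9$, $w$ is a $\rho$-eigenvector and (8) holds. Let $I:=\{i:|w(i)|^2\ge q_i\|w\|^2/4\}$. Since $|(Hw)(i)|^2\le Kq_i\|w\|^2$, restricting to $I$ gives

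$$\tfrac{\sqrt3}2\|w\|\le\|w_I\|\le\|(Hw)_I\|+\rho\|w\|\le\Big(\sqrt{Kq(I)}+\tfrac13\Big)\|w\|.$$

Thus $q(I)\ge\frac1{4K}$, and we draw an index of $I$ with probability at least $0.9$. By (8) and the choice of $L$, any such index makes us accept.

In both cases we err with probability at most $0.2$. A majority vote over $O(\log\frac2\zeta)$ runs completes the proof. ∎

**Lemma 7.** Under Model 1, let $\lambda_*>0$ be an eigenvalue of $H$. Suppose we are given $\rho\in(0,1)$, $u\in[\lambda_*,\sqrt V]$ and $b\in(u,\infty]$, and that no eigenvalue lies in $(\lambda_*,b)$. Put

$$\tau:=\min\{\rho\lambda_*^2,\;b^2-u^2\},\qquad\Lambda:=\log(4V/\tau).$$

With probability at least $1-\zeta$, we find $\widehat\lambda\in[\lambda_*,(1+\rho)\lambda_*]$ in time $O(V^2\tau^{-2}\Lambda^3\log\frac{2\Lambda}\zeta)$.

*Proof.* Start with $\bar r:=\infty$. Repeatedly run $\mathsf{Test}(u,r)$ with $r:=\min\{u/3,(b-u)/3,\bar r\}$, and proceed as follows.

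- On rejection, set $u\gets u-c_0r$.
- On acceptance, return $u$ if $r\le\rho u/2$, and otherwise set $\bar r\gets r/2$.

Give the $j$th test failure probability $\zeta/(2j^2)$, and assume that no test fails.

A rejection implies $u-\lambda_*>c_0r$, so $u\ge\lambda_*$ throughout. An acceptance implies $u-\lambda_*\le r$, because every eigenvalue above $\lambda_*$ is at least $b>u+r$. The returned value is therefore correct.

Every test has $ur\ge\tau/9$. Indeed, $u^2/3\ge\tau/3$ and $u\bar r\ge\rho\lambda_*^2/4$. The remaining choice $r=(b-u)/3$ occurs only when $b\le2u$, and then $u(b-u)/3\ge(b^2-u^2)/9$. Hence $K/\rho=V/(ur)\le9V/\tau$ in each call to Lemma 6.

It remains to count the tests. Before the first acceptance, each step either multiplies $u$ by $1-c_0/3$, or multiplies $b-u$ by $1+c_0/3$ while $\tau/(3\sqrt V)\le b-u\le\sqrt V$. There are $O(\Lambda)$ such steps. After an acceptance at radius $r$, the radius is exactly $r/2$ until the next acceptance, which comes within $2/c_0+1$ tests. The radius halves $O(\Lambda)$ times, so there are $O(\Lambda)$ tests in total. ∎

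We obtain the upper bound that matches Theorem 2.

**Theorem 3.** Under Model 2, let $\rho\in(0,1)$ and $K=\|X\|_F^2/\sigma_1^2$, which need not be known. With probability at least $0.8$, in time

$$O\Big(\frac{K^2}{\rho^2}\log^4\frac{2K}\rho\Big),$$

we obtain $\lambda\in[\sigma_1,(1+\rho)\sigma_1]$ and a list representing a $\rho$-eigenvector $y$ of $X^*X$ at $\sigma_1^2$. An entry of $y$ takes time $O(K\rho^{-2}\log(2K))$. A sample takes $O(K)$ times as long in expectation.

In particular, $y/\|y\|$ is a $(\gamma,\Delta)$-cPCA for $\rho=\gamma\sqrt\Delta$, and an $\alpha$-ePCA for $\rho=\alpha$.

*Proof.* Use the matrix (1), and put $\rho':=\rho/10$. Obtain $\lambda$ from Lemma 7 with $u=\sqrt V$, $b=\infty$, accuracy $c_0\rho'$ and $\zeta=0.1$. Theorem 1 then gives a $\rho'$-eigenvector $w=(x,y)$ at $\lambda$.

Let $e_1:=Xy-\lambda x$ and $e_2:=X^*x-\lambda y$ be the blocks of its residual. Then

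$$\lambda(\|x\|^2-\|y\|^2)=\operatorname{Re}\big(\langle y,e_2\rangle-\langle x,e_1\rangle\big),\qquad(X^*X-\lambda^2I)y=X^*e_1+\lambda e_2.$$

The first identity gives $\|x\|^2-\|y\|^2\le\rho'\|w\|^2$, so $\|w\|\le1.5\|y\|$. The second then gives $\|(X^*X-\lambda^2I)y\|\le3\rho'\sigma_1^2\|y\|$. Since $\lambda^2-\sigma_1^2\le3\rho'\sigma_1^2$, the vector $y$ is a $\rho$-eigenvector at $\sigma_1^2$.

Each atom is supported on one block. Setting to zero the atoms on the first block gives a list for $y$ of weight $O(K\|y\|^2)$. Lemma 1(a) gives the sampling time. ∎

## 6 High-Probability Guarantees

For a simple eigenvalue, independent runs can be aligned and then combined by an entrywise median.

**Lemma 8.** Under Model 2, let $v$ be a unit vector, $K\ge1$, and $\epsilon$ at most a small constant. Suppose we have $R$ lists of length at most $N$. Call a list *good* if its vector $w$ is nonzero, $\sin\angle(w,v)\le\epsilon$, and its weight is at most $CK\|w\|^2$. Assume at least $3R/4$ lists are good.

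In time $O(RN+R^2K^2\epsilon^{-2}\log\frac{2R}\zeta)$, with probability at least $1-\zeta$, we obtain a vector $y$ within $O(\epsilon)$ of a unit multiple of $v$. An entry of $y$ takes time $O(RN)$, and a sample takes expected time $O(KRN)$.

*Proof.* Estimate all inner products and squared norms by Lemma 1(b). Keep a list if its weight is positive and its estimated squared norm is at least $\operatorname{wt}/(2CK)$. For small $\epsilon$, every good list is kept, and every kept list has weight $O(K\|w\|^2)$. So among kept lists, we know norms to relative error $O(\epsilon)$ and normalized inner products to additive error $O(\epsilon)$.

Choose a kept vector $w_0$ whose estimated absolute correlation with more than $R/2$ kept vectors is at least $0.9$. Every good vector qualifies. Any qualifying vector is so correlated with a good one, and hence has absolute correlation at least $0.8$ with $v$. Fix the phase of $v$ by requiring $\langle w_0,v\rangle>0$.

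Rescale each kept list so that its estimated norm is $1$ and its estimated inner product with $w_0$ is nonnegative. Replace the other lists by zero. Call the resulting lists $\mathcal L_r$ and their vectors $w_r$. All have weight $O(K)$, and the good ones satisfy $\|w_r-v\|=O(\epsilon)$.

Let $y$ be the entrywise median of the $w_r$, taken separately for real and imaginary parts. In each coordinate and part, at least $R/2$ values are at least as far from that of $v$ as the median is. At least $R/4$ of these come from good lists. Thus

$$\|y-v\|^2\le\frac4R\sum_{r\text{ good}}\|w_r-v\|^2=O(\epsilon^2).$$

The same comparison with zero gives $|y(i)|^2\le\frac2R\sum_rA(\mathcal L_r)_{ii}$. This upper bound has total mass $O(K)$, so the rejection sampler of Lemma 1(a) applies. ∎

**Theorem 4.** Under Model 2, let $\epsilon,\zeta\in(0,\frac12)$. Suppose $\sigma_j^2-\sigma_{j+1}^2\ge g$ for all $j\in[k]$, where $g>0$ is known. Put

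$$t:=\frac{\|X\|_F^4}{g^2\epsilon^2}\cdot\operatorname{polylog}\frac{\|X\|_F^2}{g\epsilon\zeta}.$$

With probability at least $1-\zeta$, in time $kt$ we obtain numbers $\widehat\sigma_j$ and vectors $y_j$ such that

$$0\le\widehat\sigma_j^2-\sigma_j^2\le\epsilon g,\qquad\|y_j-v_j\|\le\epsilon\qquad\text{for all }j\in[k].$$

Here $v_j$ is a unit right singular vector for $\sigma_j$. An entry or a sample of $y_j$ takes expected time at most $t$.

*Proof.* Use the matrix (1) and treat $j=1,\dots,k$ in order. For $j=1$, take $u=\sqrt V$ and $b=\infty$. For $j>1$, take

$$u^2:=\widehat\sigma_{j-1}^2-g,\qquad b^2:=\widehat\sigma_{j-1}^2-g/2.$$

Then $\sigma_j\le u<b\le\sigma_{j-1}$, so Lemma 7 applies to $\lambda_*=\sigma_j$.

A first call with accuracy $\frac12$ gives $\widetilde\sigma\in[\sigma_j,1.5\sigma_j]$. Set $\rho:=c\epsilon g/\widetilde\sigma^2$ for a small constant $c$. A second call with accuracy $c_0\rho$ gives $\widehat\sigma_j$ with the stated guarantee. Since $\sigma_j^2\ge g$, both calls have $\tau=\Omega(\epsilon g)$.

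Every other eigenvalue of $H$ is at distance at least $g/(3\sigma_j)$ from $\sigma_j$, and so at least $g/(4\sigma_j)$ from $\widehat\sigma_j$. A $\rho$-eigenvector at $\widehat\sigma_j$ therefore makes an angle of sine $O(c\epsilon)$ with the eigenvector for $\sigma_j$.

Run Theorem 1 independently $R=O(\log\frac k\zeta)$ times. Each run has $K/\rho=O(V/(\epsilon g))$. By Hoeffding's inequality, at least $3R/4$ runs succeed, except with probability $\zeta/(4k)$. Apply Lemma 8 with accuracy $O(c\epsilon)$, and let $y_j$ be $\sqrt2$ times the second block of its output. This block carries a constant share of the mass, so it can be sampled by rejection.

Give both calls to Lemma 7 and the call to Lemma 8 failure probability $\zeta/(4k)$. A union bound gives correctness. The time bounds follow because $K=O(V/g)$ and $k\le V/g$. ∎

## 7 Application to Kernel PCA

Let $G\succeq0$ be the $n\times n$ kernel matrix of a dataset, with $G_{ii}\le1$. The top eigenvalue $\lambda_1$ of $H:=G/n$ is the largest second moment along a direction in feature space. Its eigenvector is proportional to the scores of the data points along that direction. Here we can only evaluate entries of $G$.

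**Theorem 5.** Let $\epsilon\in(0,\frac12)$. With probability at least $0.8$, using $O(\epsilon^{-2}\log^4\frac1\epsilon)$ time and kernel evaluations, we obtain $\widehat\lambda\in[\lambda_1,\lambda_1+\epsilon]$ and a description of a nonzero $w$ with

$$\|(H-\lambda_1I)w\|\le\epsilon\|w\|.$$

*Proof.* We have $\|h_i\|^2=(H^2)_{ii}\le\lambda_1H_{ii}\le\lambda_1/n$. So Model 1 holds with uniform $q$ and any $V\ge\lambda_1$.

Run the search of Lemma 7 from $u=1$ and $b=\infty$. In each test take $V$ to be the current value of $u$, which is valid because $u\ge\lambda_1$ throughout. Then $K=1/u$, and a test of radius $r$ has $K/\rho=1/r$. Stop when $u\le\epsilon$, or at an acceptance with $r\le c_0\epsilon/2$, and return $\widehat\lambda=u$. All radii are $\Omega(\epsilon)$, and the count in Lemma 7 gives $O(\log\frac1\epsilon)$ tests.

If $u\le\epsilon$, any coordinate vector serves as $w$. Otherwise, apply Theorem 1 with $\lambda=V=u$ and $\rho=\epsilon/(2u)$. Then $K/\rho=2/\epsilon$, and the residual at $u$ is at most $\epsilon\|w\|/2$. Since $u-\lambda_1\le\epsilon/2$, the claim follows. ∎

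The rate is optimal up to logarithmic factors when $n\gg\epsilon^{-2}$. For $G=xx^\top$ with $x\in\{0,1\}^n$, the eigenvalue $\lambda_1$ is the fraction of ones in $x$. Each entry reveals at most two bits of $x$, and estimating this fraction within $\epsilon$ requires $\Omega(\epsilon^{-2})$ bits.
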